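# Large deviations of recursive GARCH estimators with resetting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Recursive estimators of GARCH parameters are kept in a compact domain by resetting. We ask how late the last resetting can occur, and how likely an error of fixed size is after $n$ observations. We treat the stochastic gradient and Newton methods, with resetting of the estimates but not of the filters, for strictly stationary GARCH$(r,s)$ processes with positive coefficients. We assume the usual stability condition on the associated ODE and a small jump threshold, but no stability margin. For Gaussian noise the probability of a small fixed error is $\exp(-\Theta(\log^3 n))$, whereas for the off-line estimator with stationary initialization it is exponentially small. If the ODE trajectory from the resetting point at some time underestimates the memory of the volatility, we find the exact constant in the exponent, for a class of light-tailed noises, and show that it also governs the last resetting time.**

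## I. Introduction

Estimates of financial volatility are often needed while the data are still arriving. The standard model is that of Engle [12], in the generalized form due to Bollerslev [7]. A GARCH process of order $(r,s)$ satisfies

$$y_n=\sigma_n\varepsilon_n,\qquad \sigma_n^2=\alpha_0^*+\sum_{i=1}^r\alpha_i^*y_{n-i}^2+\sum_{j=1}^s\beta_j^*\sigma_{n-j}^2, \tag{1}$$

where $(\varepsilon_n)$ is i.i.d. with zero mean and unit variance. The unknown parameter is $\theta^*=(\alpha_0^*,\dots,\alpha_r^*,\beta_1^*,\dots,\beta_s^*)^T$.

The off-line quasi-maximum likelihood estimator is well understood, see [5], [6]. Recursive methods have been proposed by Aknouche and Guerbyenne [2], Dahlhaus and Subba Rao [10], and Werge and Wintenberger [17], among others. Our starting point is the work of Gerencsér, Orlovits and Torma [15], see also [14]. Following [13], they return the estimate to its initial value whenever it would leave a compact domain or make a large jump. They obtain almost sure and $L_q$ convergence under a stability margin which makes the twelfth moment of $y_n$ finite.

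A resetting at time $n$ discards everything learned so far, while the gain stays at $1/n$. It is therefore natural to ask for the tail of the *last resetting time* $T$, and for the probability of a fixed error at time $n$. We know of no answer to either question for GARCH models. For general stochastic approximation, Andrieu, Moulines and Priouret [3] bound the tail of the number of reinitializations. Chen, Maguluri and Zubeldia [9] and Agrawal, Maguluri and Zubeldia [1] show that multiplicative noise can produce Weibull error tails, or tails between Weibull and Pareto. In [1], [9] the noise consists of martingale differences and finite-state Markov chains, which excludes the present problem.

Our main result is the following. Let $\rho(\theta)$ be the positive root of $\sum_j\beta_j\rho^{-j}=1$, so that $\rho=\beta_1$ if $s=1$. Let $\bar\theta_t$ be the solution of the associated ODE started at the resetting point, and put

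$$M=\sup_{t\ge0}\ t\log\frac{\rho(\theta^*)}{\rho(\bar\theta_t)}. \tag{2}$$

Assume that the process is strictly stationary and identifiable, with positive coefficients, that the ODE is stable in the sense of [15], and that the jump threshold is small. If the noise is Gaussian and $M>0$, then for small $\delta>0$

$$\log P(T\ge n)\ \sim\ \log P(|\theta_n-\theta^*|>\delta)\ \sim\ -\frac{\log^3n}{12M}.$$

Theorem 9.1 gives this for a class of noises. Theorem 9.2 shows that, for Gaussian noise, the error exponent has order $\log^3n$ even if $M=0$. In contrast, the off-line estimator with stationary initialization is exponentially consistent (Theorem 3.1). Unlike [13], [15], we let the filters run on at a resetting.

The three logarithms arise as follows. During a spell of very small noise values, a filter with too short a memory decays faster than the true variance. The next ordinary observation then looks enormous. To offset the gain $1/n$ one needs about $\log n$ small values, each of probability $e^{-O(\log n)}$. This works only while the estimate is still wrong, so it must recur on each of about $\log n$ time scales.

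That a large variance ratio requires many small noise values is the idea behind Lemma 5.1 of [6]. Squared logarithms are familiar from small deviations of geometrically weighted sums [11], and rare events built from several large jumps from heavy-tailed large deviations [16]. We combine these ideas with a version of the ODE method of [4].

## II. GARCH$(r,s)$ processes and the inverse system

Write $Y_n=y_n^2$, $g_n=\sigma_n^2$, $\xi_n=\varepsilon_n^2$ and $\mathcal F_n=\sigma\{\varepsilon_i:i\le n\}$. The vector $X_n=(Y_n,\dots,Y_{n-r+1},g_n,\dots,g_{n-s+1})^T$ satisfies $X_n=A_nX_{n-1}+u_n$, where $A_n$ and $u_n$ are affine in $\xi_n$. Let $r,s\ge1$, and let $K$ be the set of $\theta$ with positive components and $\sum_j\beta_j<1$.

*Condition 2.1:* We have $\theta^*\in K$, the polynomials $\sum_{i\ge1}\alpha_i^*x^i$ and $1-\sum_j\beta_j^*x^j$ are coprime, and the top Lyapunov exponent of $(A_n)$ is negative. The process $(y_n)$ is the strictly stationary solution of (1), see [8].

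*Condition 2.2:* The variable $\xi_0$ is unbounded, $\mathrm Ee^{c\xi_0}<\infty$ for some $c>0$, and

$$\lim_{x\downarrow0}\frac{\log P(\xi_0\le x)}{\log x}=\mu\in(0,\infty).$$

Gaussian noise satisfies this with $\mu=1/2$. Both conditions are assumed throughout.

For $\theta\in K$ let $h_n(\theta)$ be the stationary solution of $h_n=\alpha_0+\sum_i\alpha_iY_{n-i}+\sum_j\beta_jh_{n-j}$, and put

$$d_n(\theta)=\partial_\theta h_n(\theta),\qquad \psi_n(\theta)=\frac{d_n(\theta)}{h_n(\theta)},\qquad \zeta_n(\theta)=\frac{Y_n}{h_n(\theta)}.$$

We use three results of [6], as restated in [5, Section 1 and Lemmas 3.1, 3.5, 3.6]:

- $h_0(\theta)=g_0$ a.s. if and only if $\theta=\theta^*$.
- The suprema of $g_0/h_0$, $|\partial_\theta h_0|/h_0$ and $|\partial_\theta^2h_0|/h_0$ over a compact subset of $K$ have moments of all orders.
- The matrix $R^*=\frac12\mathrm E\,\psi_0(\theta^*)\psi_0(\theta^*)^T$ is positive definite.

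Put $\rho_*=\rho(\theta^*)$ and $\gamma(\theta)=\log(\rho_*/\rho(\theta))$. This is a smooth function on $K$. Fix a compact set $K_0\subset K$ containing $\theta^*$. The letters $c,C$ denote positive non-random constants independent of time, and $\asymp$ denotes equality up to such factors.

Consider the filter $x_i=\sum_j\beta_{j,i-1}x_{i-j}+\text{input}_i$, with coefficients taken from $\theta_{i-1}\in K_0$. Let $\pi_{k,j}$ be its response at time $k$ to a unit input at time $k-j$. If $0<\rho_-\le\rho(\theta_i)\le\rho_+$ for $k-j\le i<k$, then

$$c\rho_-^{\,j}\le\pi_{k,j}\le\rho_+^{\,j}, \tag{3}$$

where $c$ depends only on $K_0$. This follows by induction from $\sum_j\beta_j\rho_+^{-j}\le1\le\sum_j\beta_j\rho_-^{-j}$, using $\beta_1\ge c$ to start the lower bound. In particular,

$$g_k\asymp1+S_k,\qquad S_k=\sum_{j\ge1}\rho_*^{\,j-1}Y_{k-j},\qquad S_{k+1}=\rho_*S_k+Y_k. \tag{4}$$

Let $\bar\rho=\max_{K_0}\rho$, fix $\varrho\in(\bar\rho,1)$, and measure the size of the past by

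$$Z_k=\sum_{j\ge0}\varrho^j(Y_{k-j}+g_{k-j}).$$

Note that $c\le Z_k\le C(1+\xi_k)Z_{k-1}$ and $Z_{k-j}\le\varrho^{-j}Z_k$.

*Lemma 2.1:* There are $\kappa,\vartheta\in(0,1)$ with the following properties for all $a<k$.

(i) $\mathrm EZ_0^\kappa<\infty$ and $\mathrm E[Z_k^\kappa\mid\mathcal F_a]\le C(1+\vartheta^{k-a}Z_a^\kappa)$.

(ii) Replace $(Y_i,g_i)_{i\le a}$ by other non-negative values, of size $Z_a'$, and keep the noise after time $a$. Then $Y_k$, $g_k$, $h_k(\theta)$ and $d_k(\theta)$ change by at most $\Lambda_{a,k}(Z_a+Z_a')$, uniformly on $K_0$. Here $\Lambda_{a,k}$ is a function of $\xi_{a+1},\dots,\xi_k$ with $\mathrm E\Lambda_{a,k}^\kappa\le C\vartheta^{k-a}$.

*Proof:* For some $m$ we have $\mathrm E\log\|A_m\cdots A_1\|<0$, hence $\mathrm E\|A_m\cdots A_1\|^\kappa<1$ for small $\kappa$. By submultiplicativity, $\mathrm E\|A_j\cdots A_1\|^\kappa$ decays geometrically in $j$. Part (i) follows by iterating the state equation and using the subadditivity of $x^\kappa$. By (3), the coefficients of $Y_{k-j}$ in $h_k(\theta)$ and $d_k(\theta)$ are $O(j\bar\rho^{\,j})$. So (ii) holds with $\Lambda_{a,k}=C\sum_{i=a}^k\varrho^{k-i}\|A_i\cdots A_{a+1}\|$. ∎

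## III. Off-line identification

We first establish the benchmark. Let $\hat\theta_n$ minimize $\sum_{k=1}^n(\log h_k(\theta)+\zeta_k(\theta))$ over $K_0$. This is the quasi-maximum likelihood estimator with stationary initialization.

*Theorem 3.1:* Under Conditions 2.1 and 2.2, for every $\delta>0$ there are $c,C$ such that $P(|\hat\theta_n-\theta^*|>\delta)\le Ce^{-cn}$.

*Proof:* Let $\varphi(x)=x-1-\log x\ge0$. Then $\hat\theta_n$ minimizes $\sum_k\varphi(\zeta_k(\theta))$. At $\theta^*$ the terms are i.i.d. with an exponential moment; call their mean $m_*$. At $\theta\ne\theta^*$ their mean is $m_*+\mathrm E\varphi(g_0/h_0(\theta))>m_*$. By monotone convergence, such a $\theta$ has a neighbourhood $N$ in $K_0$ for which

$$f_k=B\wedge\inf_{\theta'\in N}\varphi(\zeta_k(\theta'))$$

has mean greater than $m_*$, for some $B<\infty$. By compactness it suffices to prove that $P(n^{-1}\sum_{k\le n}f_k<\mathrm Ef_0-\nu)$ is exponentially small for every $\nu>0$.

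Let $f_k'$ be computed like $f_k$, with zero data up to time $k-j$. Since $x\mapsto B\wedge\varphi(e^x)$ is Lipschitz, Lemma 2.1(ii) gives $|f_k-f_k'|\le B\wedge C\Lambda_{k-j,k}Z_{k-j}$. Hence, for any $b$,

$$f_k\ge\big[f_k'-B\wedge Cb\Lambda_{k-j,k}\big]-B\,1\{Z_{k-j}>b\}.$$

The bracket is a bounded, stationary, $j$-dependent sequence, so Hoeffding's inequality applies to it. Its mean tends to $\mathrm Ef_0$ as $j\to\infty$.

It remains to show that, given $\nu>0$, for large $b$ the frequency of $\{Z_k>b\}$ exceeds $\nu$ with exponentially small probability. By Lemma 2.1(i), the ratio $\mathrm E[Z_{k+q}^\kappa\mid\mathcal F_k]/Z_k^\kappa$ is at most a constant $C_1\ge1$ independent of $q$. For large $b$ and $q$ it is at most $C_1(2C_1)^{-1/\nu}$ on $\{Z_k>b\}$. Let $N_i$ count the values exceeding $b$ among $Z_0,Z_q,\dots,Z_{(i-1)q}$. Then $C_1^{-i}(2C_1)^{N_i/\nu}Z_{iq}^\kappa$ is a supermartingale, so $P(N_i>\nu i)\le C2^{-i}$. Apply this to each residue class modulo $q$. ∎

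## IV. The on-line algorithm with resetting

The on-line filters are

$$h_n=\theta_{n-1}^T\phi_n,\qquad d_n=\phi_n+\sum_{j=1}^s\beta_{j,n-1}d_{n-j},$$

where $\phi_n=(1,Y_{n-1},\dots,Y_{n-r},h_{n-1},\dots,h_{n-s})^T$. The initial values of $h$ and $d$ are either non-negative constants or the stationary values for $\theta_0$. Put $\psi_n=d_n/h_n$ and $\zeta_n=Y_n/h_n$.

We treat the two methods of [15] together. For the *gradient method* let $z=\theta$, $D=K$, $z^*=\theta^*$ and

$$H(z,\psi,\zeta)=\tfrac12\psi(\zeta-1).$$

For the *Newton method* let $z=(\theta,R)$, $D=K\times\{R=R^T>0\}$, $z^*=(\theta^*,R^*)$ and

$$H(z,\psi,\zeta)=\big(\tfrac12R^{-1}\psi(\zeta-1),\ \tfrac12\psi\psi^T-R\big).$$

Fix a compact truncation domain $D_0\subset D$, a point $z_0\in D_0$ and a jump threshold $\Delta>0$. Let $H_n=H(z_{n-1},\psi_n,\zeta_n)$. We set

$$z_n=z_{n-1}+H_n/n \tag{5}$$

if this point lies in $D_0$ and $|H_n|/n\le\Delta$. Otherwise $n$ is a *resetting time*, and $z_n=z_0$. Let $T$ be the supremum of the resetting times, with $T=0$ if there are none.

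The abstract scheme of [13] also reinitializes the Markovian state. Here that state contains the observed process, which the user cannot reset, and we leave all of it untouched.

The associated ODE is

$$\dot z=F(z),\qquad F(z)=\mathrm EH(z,\psi_0(\theta),\zeta_0(\theta)).$$

Let $\Phi_t$ be its flow. By the moment bounds of Section II, $F$ is $C^1$ on $D$. It vanishes at $z^*$. Its Jacobian $F'$ at $z^*$ is $-R^*$ for the gradient method. For the Newton method it is block lower triangular, with diagonal blocks $-I$. We adopt Condition 7.1 of [15].

*Condition 4.1:* We have $z^*\in\operatorname{int}D_0$. For every $z\in D_0$ the solution $\Phi_t(z)$ exists in $D$ for all $t\ge0$ and tends to $z^*$. Moreover, $\Phi_t(z_0)\in\operatorname{int}D_0$ for all $t\ge0$.

Near $z^*$ the flow is contracting in a suitable quadratic norm. So the condition holds, for example, for a small ball in that norm with any interior $z_0$. The domain of attraction is open, and its compact subsets enter such a ball in bounded time. Thus Condition 4.1, assumed from now on, gives $C_0,\lambda>0$ such that

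$$|\Phi_t(z)-\Phi_t(z')|\le C_0e^{-\lambda t}|z-z'|,\qquad t\ge0, \tag{6}$$

for $z,z'$ in a compact neighbourhood of $D_0$.

We take $K_0$ to be the set of $\theta$-components of $D_0$, and write $\gamma(z)=\gamma(\theta)$ and $\bar\gamma=1+\max_{D_0}\gamma$. The constant (2) is $M=\sup_{t\ge0}t\,\gamma(\Phi_t(z_0))$. By (6) it is finite and attained. It is positive whenever $\rho(\theta_0)<\rho_*$.

## V. The variance ratio

By (3), $h_k+|d_k|\le CZ_{k-1}$. We also have

$$c\le|\psi_k|\le C\log(2+Z_{k-1}). \tag{7}$$

The lower bound follows from $\theta_{k-1}^Td_k\ge h_k$. For the upper bound write $d_k=\sum_j\pi_{k,j}\phi_{k-j}+O(1)$. Since $|\phi_i|\le Ch_i$ and $\pi_{k,j}h_{k-j}\le h_k$, the $j$-th term is at most $Ch_k$. It is also at most $C(\bar\rho/\varrho)^jZ_{k-1}$. Summing the smaller of the two bounds gives (7).

Large steps are therefore governed by $\zeta_k=\xi_kQ_k$, where $Q_k=g_k/h_k$.

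*Lemma 5.1:* (i) $Q_{k+1}\le C(1+1/\xi_k)$.

(ii) Let $1\le l\le k$ and $\gamma\ge0$. If $\gamma(\theta_i)\le\gamma$ for $l\le i<k$, then $Q_k\le Ce^{\gamma(k-l)}(Q_l+k-l)$, with $C$ independent of $\gamma$.

*Proof:* Part (i) follows from $g_{k+1}\le C(g_k+Y_k)$ and $h_{k+1}\ge cY_k$.

For (ii) let $j=k-l\ge1$. By (3), $\rho_*^{\,i}h_{k-i}\le Ce^{\gamma i}h_k$ for $0\le i\le j$. Also $Y_{k-i}\le Ch_{k-i+1}$ and $h_k\ge c$. Hence (4) gives

$$g_k\le C\Big(1+\rho_*^{\,j}Q_lh_l+\sum_{i=1}^j\rho_*^{\,i-1}Y_{k-i}\Big)\le Ce^{\gamma j}(Q_l+j)h_k.\qquad∎$$

From now on $n$ is a large horizon and $L=\log n$. A time $k$ is *exceptional* if $Q_k>\exp(L^{3/4})$. A *quiet spell* is a set of at least $L^{2/3}$ consecutive times in $[1,n]$, at each of which $\xi_k\le\exp(-L^{2/3})$. Define

$$\mathcal E=\sum_{k\text{ in some quiet spell}}\log(1/\xi_k).$$

*Lemma 5.2:* (i) If $0<\mu'<\mu$ and $n$ is large, then $P(\mathcal E\ge x)\le2e^{-\mu'x}$ for all $x$. The probability that a quiet spell exists tends to zero.

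(ii) If $n$ is large and $k\in[L,n]$ is exceptional, then a quiet spell ends at $k-1$. In particular, there are at most $\mathcal E$ such times.

*Proof:* By Condition 2.2,

$$p:=\mathrm E\big[\xi_0^{-\mu'};\ \xi_0\le\exp(-L^{2/3})\big]\le\exp(-cL^{2/3}).$$

Sum over all possible families of maximal quiet spells, each spell being specified by its starting point and length. Independence gives

$$\mathrm Ee^{\mu'\mathcal E}\le\Big(1+\sum_{j\ge L^{2/3}}p^j\Big)^n\le\big(1+2e^{-cL^{4/3}}\big)^n\to1.$$

This proves both parts of (i), since $\mathcal E\ge1$ when a spell exists.

For (ii), Lemma 5.1(ii) with $\gamma=\bar\gamma$ gives $Q_i\ge\exp(L^{3/4}/2)$ for $0\le k-i\le L^{2/3}$. Now apply Lemma 5.1(i). ∎

## VI. The ODE method with shocks

Fix $0<\eta<1/4$, and call $k$ a *shock* if $\zeta_k>k^{1-\eta}$. We show that the algorithm follows the ODE between shocks, outside an event which is negligible on the scale $e^{-L^3}$.

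*Lemma 6.1:* For large $n$ and every integer $a\in[n^\eta,n)$ there is an event $G$ such that $P(G^c\mid\mathcal F_a)\le e^{-L^4}$ on $\{Z_a\le e^{L^4}\}$, and the following hold on $G$.

(i) For $a<k\le n$ we have $\xi_k\le L^5$. If $k$ is a shock, it is exceptional. If it is not a shock, then $|H_k|/k\le L^{-3}$.

(ii) Suppose that $(a,n]$ contains at most $L^4$ exceptional times. If $a\le l\le m\le n$, and $(l,m]$ contains $N$ shocks and no resetting, then

$$|z_m-\Phi_{\log(m/l)}(z_l)|\le C_0N\Delta+L^{-3}. \tag{8}$$

*Proof:* Put $w=\lceil L^6\rceil$, $B=\exp(2L^{3/4})=n^{o(1)}$ and

$$H_k^B(z)=H(z,\psi_k(\theta)\wedge B,\zeta_k(\theta)\wedge B),$$

with componentwise minima. For $z\in D_0$, this is a function of $(Y_k,h_k(\theta),d_k(\theta))$ whose size and Lipschitz constant are at most $CB^2$.

*Step 1: the event.* Let $G$ be the event that $Z_k\le e^{L^5}$ on $[a,n]$, that $\xi_k\le L^5$ on $(a,n]$, and that

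$$\max_{m\le n}\Big|\sum_{k=a+w}^m\frac1k\Big(H_k^B(z_{k-w})-\mathrm E[H_k^B(z_{k-w})\mid\mathcal F_{k-w}]\Big)\Big|\le L^{-5}. \tag{9}$$

By Lemma 2.1(i) and Condition 2.2, the first two requirements fail with conditional probability at most $Cne^{-cL^5}$. Splitting (9) by residues modulo $w$ gives $w$ martingales with increments bounded by $CB^2/k$. By the maximal Azuma inequality, (9) fails with conditional probability at most $\exp(-n^{\eta-o(1)})$. From here on we work on $G$.

By (7), $|\psi_k|\le CL^5$. At a non-exceptional time, $\zeta_k\le B<k^{1-\eta}$. At any time which is not a shock,

$$|H_k|/k\le CL^{10}n^{-\eta^2}. \tag{10}$$

This proves (i).

Apply Lemma 2.1(ii), with the past up to $k-w$ replaced by an independent copy, and use $1\wedge x\le x^\kappa$. This shows that $\mathrm E[H_k^B(z)\mid\mathcal F_{k-w}]$ differs from $\mathrm EH_k^B(z)$ by at most $CB^2\vartheta^we^{L^5}$, uniformly in $z$. The moment bounds of Section II give $\mathrm EH_k^B(z)=F(z)+O(1/B)$. So the conditional expectation in (9) equals $F(z_{k-w})+O(1/B)$.

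*Step 2: slow variation.* Assume the hypothesis of (ii). The sum of $|H_k|/k$ over non-exceptional times is at most $CB^2L$. If $l<m$ are consecutive resettings, then

$$\sum_{l<k\le m}|H_k|/k\ge\min\{\Delta,\operatorname{dist}(z_0,\partial D_0)\}.$$

Hence there are $O(L^4+B^2L)$ resettings in $(a,n]$, and the total variation of $(z_k)$ on $[a,n]$ is at most $B^3$. For $k\ge a+w$ let $V_k$ be the variation on $[k-w,k-1]$. Then $\sum_kV_k/k\le wB^3/a$.

*Step 3: freezing the parameter.* Solve the filter equations on $(k-w,k]$. The earlier filter values contribute $O(w\bar\rho^{\,w}Z_{k-w})=O(e^{-L^5})$ to $h_k$ and $d_k$, and likewise to their frozen versions. The remaining part is a polynomial of degree at most $w$ in the components of $\theta_{k-w},\dots,\theta_{k-1}$, with non-negative coefficients. Replacing all these parameters by $\theta_{k-w}$ changes each monomial by a factor $e^{O(wV_k)}$. Thus, at non-exceptional times,

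$$|H_k-H_k^B(z_{k-w})|\le CB^2(wV_k+e^{-L^5}).$$

If $wV_k>1$, this holds simply by boundedness. Also $|F(z_{k-w})-F(z_{k-1})|\le CV_k$.

By Step 2, these errors, weighted by $1/k$, sum to at most $n^{-\eta+o(1)}$. The first $w$ times and the exceptional times are handled by (10) and $|H_k^B|\le CB^2$. We conclude from (9) that, uniformly in $m\le n$,

$$b_m:=\sum_{a<k\le m}\frac1k\big(H_k1\{k\text{ is not a shock}\}-F(z_{k-1})\big)=O(L^{-5}).$$

*Step 4: comparison with the flow.* Put $\tilde z_k=z_k-b_k$. If $k$ is not a resetting time, then

$$|\tilde z_k-\Phi_{\log(k/(k-1))}(\tilde z_{k-1})|\le\Delta\,1\{k\text{ is a shock}\}+O(L^{-5}/k).$$

Propagate these errors to time $m$ using (6), and add them. The total is at most $C_0N\Delta+O(L^{-4})$, which gives (8). ∎

## VII. The upper bound

Take $a=\lceil n^\eta\rceil$. By Lemmas 2.1(i) and 6.1, $P(G^c)\le Ce^{-\kappa L^4}$. In this section only shocks in $(a,n]$ are counted. For a shock $k$ put

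$$\gamma_k=L^{-2}+\max_{k-w\le i<k}\gamma(\theta_i)^+\ \le\bar\gamma .$$

Several shocks may draw on the same quiet spell. The next lemma shows that their costs nevertheless add up.

*Lemma 7.1:* On $G$, for large $n$,

$$\mathcal E\ge\frac{(1-2\eta)^2}2\sum_{\text{shocks }k}\frac{\log^2k}{\gamma_k}.$$

*Proof:* For a shock $k$ let $v_k=(1-2\eta)\log k$. Define $f_k(i)=(v_k-\gamma_k(k-i))^+$ for $i\le k$, and $f_k(i)=0$ for $i>k$. This function vanishes outside $[k-L^3,k]$. Put $f=\sum_kf_k$ and $u=\eta^2L/4$. We prove by backward induction on $i$ that

$$\log Q_i\ge f(i)+u\quad\text{whenever }f(i)>0, \tag{11}$$

with $2u$ in place of $u$ if $i$ is a shock. By Lemma 5.1(i), inequality (11) implies

$$\xi_{i-1}\le e^{-f(i)}. \tag{12}$$

Let $i$ be a shock. Then $f(i)\le v_i+f(i+1)$. Moreover $\xi_i\le L^5e^{-f(i+1)}$: this follows from (12) if $f(i+1)>0$, and from Lemma 6.1(i) otherwise. Since $Q_i>i^{1-\eta}/\xi_i$ and $\eta\log i\ge4u$, we get $\log Q_i\ge f(i)+2u$.

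Now let $f(i)>0$, where $i$ is not a shock. Let $k$ be the first shock after $i$, and choose a shock $k'\ge k$ with $f_{k'}(i)>0$. Every summand of $f$ is non-decreasing on $[i,k]$, so $f(k)\ge f(i)+\gamma_{k'}(k-i)$. Since $[i,k)\subset[k'-w,k')$, Lemma 5.1(ii) gives

$$Q_i+L^3\ge ce^{-\gamma_{k'}(k-i)}Q_k\ge ce^{f(i)+2u}.$$

This completes the induction.

By (11), every $i$ with $f(i)>0$ is exceptional, so $i-1$ lies in a quiet spell. By (12), $\mathcal E\ge\sum_if(i)\ge\sum_kv_k^2/(2\gamma_k)$. ∎

Let $E_n(\delta)$ be the event that $n$ is a resetting time or $|z_n-z^*|>\delta$.

*Lemma 7.2:* Let $M'>0$ and $M'\ge M$. There is $\Delta_0>0$, independent of $\eta$ and $\delta$, with the following property for $\Delta\le\Delta_0$. On $G\cap\{\mathcal E\le L^4\}\cap E_n(\delta)$,

$$\sum_{\text{shocks }k}\frac{\log^2k}{\gamma_k}\ge(1-\eta^3-o(1))\frac{L^3}{3M'},$$

where the $o(1)$ is non-random.

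*Proof:* By Lemma 5.2(ii), estimate (8) is available. The closure of the trajectory $\{\Phi_t(z_0):t\ge0\}$ contains $z^*$ and is a compact subset of $\operatorname{int}D_0$. By Lemma 6.1(i), it has a fixed neighbourhood $\mathcal N$ such that a resetting time $b$ with $z_{b-1}\in\mathcal N$ must be a shock.

We choose a large constant $\tau_1$, then put $m_1=4\tau_1\bar\gamma/M'$, and finally choose $\Delta_0$ small. Starting at $a$, divide time into *stages*. A stage starting at $l$ ends at the first $b\in(l,n]$ which is either a resetting time or a shock with $b\ge le^{\tau_1}$.

For such a stage let $\tau=\log(b/l)\le L$, and let $m$ be the number of shocks in $(l,b)$. Let $\Gamma$ be the sum of $1/\gamma_k$ over the shocks $k\in(l,b]$ with $\log(b/k)\le2\tau_1$. We claim that

$$\Gamma\ge2\tau/M'\quad\text{if }\tau\ge\tau_1, \tag{13}$$

$$\Gamma\ge(1-o(1))\,\tau/M'\quad\text{if }\tau<\tau_1\text{ and }l\text{ is a resetting time}. \tag{14}$$

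*Case 1: $\tau<2\tau_1$ and $m\ge m_1$.* Then $\Gamma\ge m/\bar\gamma\ge2\tau/M'$.

*Case 2: $\tau\ge2\tau_1$.* There is no shock or resetting strictly between $\lceil le^{\tau_1}\rceil$ and $b$. By (6) and (8),

$$|z_i-z^*|\le Ce^{-\lambda\tau/2}+L^{-3},\qquad b-w\le i<b.$$

For large $\tau_1$ it follows that $b$ is a shock, and that $\gamma_b\le Ce^{-\lambda\tau/2}+2L^{-2}\le M'/(2\tau)$. This gives (13).

*Case 3: $\tau_1\le\tau<2\tau_1$ and $m<m_1$.* Applying (8) from time $l$ gives the bound of Case 2 with an additional term $C_0m_1\Delta$. For small $\Delta_0$ the conclusion is the same.

*Case 4: $\tau<\tau_1$, $m<m_1$, and $l$ is a resetting time.* By (8),

$$|z_i-\Phi_{\log(i/l)}(z_0)|\le C_0m\Delta+L^{-3},\qquad l\le i<b.$$

For small $\Delta_0$, the time $b$ is again a shock. If $b-l<w$, then $\tau=o(1)$, and (14) follows from $\Gamma\ge1/\bar\gamma$. Otherwise the definition of $M$ gives $\gamma_b\le M'/\tau+Cm\Delta+2L^{-2}$. Hence

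$$\Gamma\ge\frac m{\bar\gamma}+\frac\tau{M'}-\Big(\frac\tau{M'}\Big)^2(Cm\Delta+2L^{-2}).$$

This yields (14) once $C\Delta_0(\tau_1/M')^2\le1/\bar\gamma$.

A stage with $\tau<\tau_1$ always ends in a resetting. So a stage covered by neither (13) nor (14) is either the first stage, or follows a stage covered by (13). In the latter case we merge it with its predecessor, which the factor 2 in (13) allows.

Consider the remainder $(l,n]$ after the last stage. It is empty if $n$ is a resetting time. Otherwise it contains no resetting, and no shock after $le^{\tau_1}$. Then $|z_n-z^*|>\delta$, together with (6) and (8), forces $\log(n/l)=O(1)$.

On the logarithmic time scale we have thus divided $[\eta L,L]$, up to a set of bounded length, into intervals $I$. They carry disjoint sets of shocks, which satisfy

$$\sum1/\gamma_k\ge(1-o(1))|I|/M',\qquad \log k\ge\max I-3\tau_1.$$

The sum in the lemma is therefore at least $(1-o(1))\int_{\eta L}^Lx^2\,dx/M'$. ∎

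Combining Lemmas 7.1, 7.2 and 5.2(i), and letting $\eta\downarrow0$ and $\mu'\uparrow\mu$, we obtain the upper bound.

*Corollary 7.1:* Let $M'>0$, $M'\ge M$ and $\Delta\le\Delta_0$. Then for every $\delta>0$

$$\limsup_{n\to\infty}\frac{\log P(E_n(\delta))}{\log^3n}\le-\frac\mu{6M'}.$$

By summation, the same bound holds for $\bigcup_{k\ge n}E_k(\delta)$.

## VIII. The lower bound

Call a time $a$ *regular* if $\xi_a\ge1/\log a$ and $Z_a\le\exp(\log^2a)$.

*Lemma 8.1:* Let $a,n\to\infty$, with $t=\log(n/a)$ in a compact subset of $(0,\infty)$. Let $m<n$ be non-random, with $n-m=O(L)$. Suppose that $a$ is regular and that the ODE trajectory from $z_a$ stays in a fixed compact subset of $\operatorname{int}D_0$. Then, with conditional probability given $\mathcal F_a$ tending uniformly to one, there is no resetting in $(a,m]$, and

$$|z_m-\Phi_t(z_a)|\le L^{-2},\qquad Z_m\le n,\qquad Q_{m+1}\le\exp(L^{3/4}). \tag{15}$$

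This event belongs to $\mathcal F_m$.

*Proof:* By Lemmas 6.1, 2.1(i) and 5.2(i), with conditional probability tending to one, $G$ occurs, $Z_m\le n$, and $(a,n]$ contains no quiet spell. No quiet spell contains the regular time $a$. By Lemma 5.2(ii), $(a,n]$ then contains no exceptional time, hence no shock. Estimate (8) and Lemma 6.1(i) exclude a first resetting, and give (15). ∎

*Lemma 8.2:* Let $M>0$ and $\Delta>0$, and let $p_n$ be the probability that $n$ is a regular resetting time. Then

$$\liminf_{n\to\infty}\frac{\log p_n}{\log^3n}\ge-\frac\mu{6M}.$$

*Proof:* Let the supremum in (2) be attained at $t_*$, and put $\gamma_*=M/t_*$. Fix $0<\nu<\gamma_*$, and put $\gamma_\pm=\gamma_*\pm\nu$ and $\rho_+=\rho_*e^{-\gamma_-}$.

*Step 1: a pattern of noise values.* Let $a$ be a large regular resetting time. Let $t=\log(n/a)$ be so close to $t_*$ that $|\gamma(\Phi_t(z_0))-\gamma_*|<\nu/2$.

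By (4) there is $x_1\ge1$ such that $\xi_k\ge x_1$ implies $Y_k\ge3(1+S_k)$. Choose $x_2$ with $P(x_1\le\xi_0\le x_2)>0$. Put $J_2=\lceil(1+\nu)L/\gamma_-\rceil$, and choose $J_1=O(L)$ with $3^{J_1}\ge\max(n,\rho_+^{-J_2})$. Let $l=n-1-J_2$ and $m=l-J_1$. In addition to the event of Lemma 8.1, require

$$\xi_k\in[x_1,x_2]\quad(m<k\le l\text{ and }k=n),\qquad \xi_{l+j}\le e^{-\gamma_+j}\quad(1\le j\le J_2).$$

This pattern is independent of $\mathcal F_m$. By Condition 2.2 its probability is

$$\exp\big(-(c_\nu+o(1))L^2\big),\qquad c_\nu=\frac{\mu\gamma_+(1+\nu)^2}{2\gamma_-^2}.$$

*Step 2: the estimate hardly moves before time $n$.* On the pattern, $Z_k\le n^C$ for $m\le k\le n$. So $n$ is regular, and $|\psi_k|\le CL$ on $(m,n]$.

By (15), $\zeta_{m+1}\le x_2\exp(L^{3/4})$. By Lemma 5.1(i), $Q_k\le C$ for $m+1<k\le l+1$. As long as $\gamma(\theta_i)\le\gamma_+$ has held, Lemma 5.1(ii) gives $\zeta_{l+j}\le Cj$. By induction, $|z_k-z_m|\le n^{-1/2}$ for $m\le k<n$, with no resetting. In particular, $\gamma_-\le\gamma(\theta_k)\le\gamma_+$ for these $k$.

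*Step 3: a resetting occurs at $n$.* On $(m,l]$ we have $g_k\le Y_k$ and $Y_k\ge3(1+Y_{k-1})$. Hence $Y_l\ge3^{J_1}$, $Z_l\le4Y_l$ and $Y_l\le S_{l+1}\le2Y_l$.

For $l<k<n$ we have $S_k\ge\rho_*^{J_2}Y_l\ge1$, so $\rho_*S_k\le S_{k+1}\le(\rho_*+C\xi_k)S_k$. These $\xi_k$ have a bounded sum. Therefore $g_{l+j}\asymp\rho_*^{\,j}Y_l$ for $1\le j\le J_2+1$, and $Y_{l+j}\le C(\rho_*e^{-\gamma_+})^jY_l$ for $1\le j\le J_2$. By (3),

$$h_n\le C\Big(1+\rho_+^{J_2}Z_l+\sum_{j=1}^{J_2}\rho_+^{J_2-j}Y_{l+j}\Big)\le C\rho_+^{J_2}Y_l.$$

Thus $\zeta_n\ge Q_n\ge ce^{\gamma_-J_2}\ge cn^{1+\nu}$. By (7), $|H_n|/n>\Delta$. We have proved that

$$p_n\ge p_a\exp\big(-(c_\nu+\nu)\log^2n\big) \tag{16}$$

whenever $a$ is large and $\log(n/a)$ lies in a fixed neighbourhood of $t_*$.

*Step 4: iteration.* Since $\xi_0$ is unbounded, there are arbitrarily large $a$ for which the event $\{Z_{a-1}\le a,\ a^3\le\xi_a<(a+1)^3\}$ has positive probability. On it, $\zeta_a\ge ca^2$ and $Z_a\le Ca^4$. So we may fix a large $a$ with $p_a>0$.

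Put $q=\lfloor\log(n/a)/t_*\rfloor$, and let $n_i$ be the integer nearest to $a(n/a)^{i/q}$, for $0\le i\le q$. For large $n$, inequality (16) applies to each pair $(n_{i-1},n_i)$, and $\sum_i\log^2n_i\sim L^3/(3t_*)$. The lower limit is therefore at least $-(c_\nu+\nu)/(3t_*)$. As $\nu\downarrow0$, this tends to $-\mu/(6\gamma_*t_*)=-\mu/(6M)$. ∎

## IX. The main results

*Theorem 9.1:* Consider the gradient or the Newton method with resetting, as defined in Section IV. Assume Conditions 2.1, 2.2 and 4.1, and let $M>0$. Then for all sufficiently small $\Delta>0$ and all $0<\delta<|\theta_0-\theta^*|$,

$$\lim_{n\to\infty}\frac{\log P(T\ge n)}{\log^3n}=\lim_{n\to\infty}\frac{\log P(|\theta_n-\theta^*|>\delta)}{\log^3n}=-\frac\mu{6M}.$$

*Proof:* Both events are contained in $\bigcup_{k\ge n}E_k(\delta)$, and both occur if $n$ is a resetting time. Apply Corollary 7.1 with $M'=M$, and Lemma 8.2. ∎

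The range of $\delta$ is not empty. Indeed, if $\theta_0=\theta^*$, then the $\theta$-component of the flow is constant, and $M=0$.

One might hope to recover an exponential rate by choosing a resetting point with $M=0$. For Gaussian noise this fails, because jumps below the threshold can sustain an error on their own.

*Theorem 9.2:* Consider either method, with Gaussian noise, under Conditions 2.1 and 4.1. Let $\Delta>0$ be sufficiently small. There are $c,C,\delta_0>0$ such that, for every $0<\delta<\delta_0$ and all large $n$,

$$e^{-C\log^3n}\le P(|\theta_n-\theta^*|>\delta)\le e^{-c\log^3n}.$$

For a suitable fixed $a$, the lower bound remains valid if we also require that no resetting occurs in $(a,n]$.

*Proof:* The upper bound is Corollary 7.1, which also gives $z_n\to z^*$ almost surely. We prove the lower bound.

*Step 1: a harmful direction.* Let $v=(\alpha_0^*,\dots,\alpha_r^*,0,\dots,0)^T$. Since $h_0(\theta)$ is linear in the $\alpha_i$, we have $v^T\psi_0(\theta^*)=1$. Hence $\mathrm E\psi_0(\theta^*)=2R^*v$.

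The vector $b=\nabla\gamma(\theta^*)$ is non-zero and orthogonal to $v$. So $b^T(R^*)^{-1}\psi_0(\theta^*)$ has zero mean and positive variance, and is positive with positive probability. Truncating such a realization of the past, we find $x_1,\dots,x_p>0$ such that

$$b^T(R^*)^{-1}\Psi(\theta^*)>0. \tag{17}$$

Here $\Psi(\theta)$ is the value of $\psi_0(\theta)$ for the data $Y_{-i}=x_i$, $1\le i\le p$, and $Y_{-i}=0$, $i>p$. Put $U(z)=\frac12\Psi(\theta)$ for the gradient method, and $U(z)=(\frac12R^{-1}\Psi(\theta),0)$ for the Newton method.

*Step 2: a periodic orbit.* Let $\mathcal B\subset\operatorname{int}D_0$ be a closed ball about $z^*$, in a quadratic norm in which the flow contracts $\mathcal B$. For fixed $t>0$ and small $\omega>0$, the map

$$\Theta(z)=\Phi_t(z)+\omega U(\Phi_t(z))$$

is a contraction of $\mathcal B$ into its interior, and $\omega|U|<\Delta/2$ on $\mathcal B$. By the implicit function theorem, its fixed point is

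$$z_\omega=z^*+\omega(I-e^{tF'})^{-1}U(z^*)+o(\omega).$$

For either method, the $\theta$-components of $z_\omega$ and of $\Phi_t(z_\omega)$ both have the form

$$\theta^*+\frac\omega{2t}\big((R^*)^{-1}\Psi(\theta^*)+O(t)\big)+o(\omega).$$

Fix $t$ small, and then $\omega$ small. By (17), $\gamma$ is positive at both points. So there are $\gamma_0,\delta_0>0$ and a neighbourhood $\mathcal B'\subset\mathcal B$ of $z_\omega$ on which $|\theta-\theta^*|>\delta_0$, and on which $\gamma\circ\Phi_{t'}\ge2\gamma_0$ for all $t'$ near $t$.

*Step 3: one period.* Let $a$ be large and regular, let $z_a\in\mathcal B$, and let $t'=\log(n/a)$ be near $t$. Choose $J_2=O(L)$ with $\max(e^{-\gamma_0},\varrho)^{J_2}\le n^{-2}$.

Suppose first that $z_a\in\mathcal B'$. Put $J_1=\lceil L+J_2\log(1/\rho_*)\rceil$ and $m=n-1-p-J_2-J_1$. After the event of Lemma 8.1, require successively that

- $Y_{m+j}\in[e^j,2e^j]$ for $1\le j\le J_1$;
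- the next $J_2$ values of $Y$ lie in $[1/n,2/n]$;
- $Y_{n-i}\in[x_i,x_i+1/n]$ for $i=p,\dots,1$;
- $\zeta_n\in[\omega n,\omega n+1]$.

For $m<k<n$ these requirements give $Y_k\le C(1+Y_{k-1})$. Hence $\xi_k,\zeta_k\le C$ and $Z_k\le n^C$. By (7), the estimate moves by $O(L^3/n)$ before time $n$. Each requirement before time $n$ confines $\xi_k$ to an $\mathcal F_{k-1}$-measurable subinterval of $(0,C]$, of length at least $n^{-C}$. Since the $\chi_1^2$ density is bounded below on $(0,C]$, each has conditional probability at least $n^{-C}$.

We have $Z_{m+J_1}\asymp e^{J_1}$, and (4) gives $g_n\asymp\rho_*^{J_2}e^{J_1}\asymp n$. By (3), the values up to time $m+J_1$ contribute only

$$O\big(L(\rho_*e^{-\gamma_0})^{J_2}e^{J_1}\big)=O(L/n)$$

to $h_n$ and $d_n$. Freezing the parameter as in Lemma 6.1, we get $h_n\asymp1$ and $\psi_n=\Psi(\theta_{n-1})+o(1)$. The last requirement therefore confines $\xi_n$ to a subinterval of some $[c,C]$, of length $\asymp1/n$.

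Consequently, with conditional probability at least $e^{-CL^2}$, the time $n$ is regular, there is no resetting in $(a,n]$, and

$$z_n=\Theta(z_a)+O(|t'-t|)+o(1). \tag{18}$$

If $z_a\in\mathcal B\setminus\mathcal B'$, use the same requirements with $J_1=0$. The values up to time $m$ now contribute $O(\varrho^{J_2}n)=O(1/n)$ to $g_n$, $h_n$ and $d_n$. So $g_n\asymp1$, and the last requirement confines $\xi_n$ to an interval of length $\asymp1$ at height $\asymp n$. The same conclusion holds, with conditional probability at least $e^{-Cn}$.

*Step 4: iteration.* Fix a large $a$. With positive probability it is regular and $z_a\in\mathcal B$. Define $n_0=a,\dots,n_q=n$ as in Lemma 8.2, with $t$ in place of $t_*$, and apply Step 3 to each consecutive pair.

The errors in (18) are uniformly as small as we wish if $a$ and $q$ are large. Since $\Theta$ is a contraction into the interior of $\mathcal B$, all $z_{n_i}$ lie in $\mathcal B$. Moreover, they lie in $\mathcal B'$ for $i\ge i_0$, with $i_0$ independent of $n$. The first $i_0$ periods end at bounded times, so their probability is bounded below. Each of the remaining $O(L)$ periods has conditional probability at least $e^{-CL^2}$. ∎

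*Remark 9.1:* Under Conditions 2.1, 2.2 and 4.1, and for small $\Delta$, Corollary 7.1 shows that $T$ has moments of all orders. It also shows that $\theta_n\to\theta^*$ almost surely and, by boundedness, in every $L_q$. No stability margin is needed, so integrated and other infinite-variance stationary GARCH processes are included. On the other hand, our noise has lighter tails than [15] requires, and we do not address the $L_q$ rate given there.

*Remark 9.2:* The limit in Theorem 9.1 does not depend on $\delta$ or $\Delta$ within the stated ranges. The noise enters it only through the ODE and through the exponent $\mu$, which describes its law near zero. We have not determined the constant when $M=0$, nor analyzed the variant in which the filters are reinitialized at each resetting.
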